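\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,xspace}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\esh}{\mathring{\mathbb{R}}^n_k}
\newcommand{\Vs}{\mathbb{V}_{\mathrm{succ}}}
\newcommand{\adspb}{\textnormal{ADS-PB}\xspace}
\newcommand{\adssb}{\textnormal{ADS-SB}\xspace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Adaptive direct search with a staged barrier:\\
finite length and convergence to a local minimizer\\
without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
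\maketitle

\paragraph{Abstract}
This work strengthens the convergence theory of Adaptive Direct Search with a Progressive Barrier (\adspb).
The existing theory concerns limits of subsequences and their refining hypertangent directions, and gives no information on the objective when the hypertangent cone is empty.
A variant is proposed in which the barrier is lowered in stages, the poll has a single center, and one random search point is drawn every eight iterations in a ball of vanishing radius.
On semialgebraic or globally subanalytic problems, under mild semicontinuity conditions, the whole sequence of incumbents almost surely has finite length.
Its limit is a local minimizer of the constrained problem, or an infeasible local minimizer of the constraint violation.
Neither Lipschitz continuity nor a constraint qualification is needed, equality constraints are allowed, and trial points are accepted on simple decrease.
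An example shows that the original threshold rule can stall at an infeasible point of a linear program.

\paragraph{Keywords}
Derivative-free optimization; Adaptive direct search; Progressive barrier; Equality constraints; O-minimal structures.

\paragraph{AMS subject classifications}
90C30, 90C56, 49J52, 03C64.

\section{Introduction}

Direct search methods are designed for problems whose functions are returned by a simulation and may be nonsmooth or discontinuous.
The present work studies the problem
\begin{equation}\label{eq:pb}
\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in X: c_j(x)\le 0 \text{ for all } j\in J\},
\end{equation}
where $J$ is finite and the functions can be evaluated only on $X\subset\R^n$.
The constraints $c_j$ are \emph{quantifiable} and \emph{relaxable}~\cite{taxonomy}: their values, and that of $f$, are available at the infeasible points of $X$.
An equality is written as two inequalities, so $\Omega$ may have an empty interior.

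\subsection{Motivation}

Audet, Denorme, Diouane, Le~Digabel and Tribes~\cite{adspb} combine Adaptive Direct Search (ADS)~\cite{ads} with the Progressive Barrier (PB)~\cite{pb}.
Their algorithm, \adspb, uses neither a mesh nor a sufficient decrease condition.
When its trial points are bounded, the frame size $\Delta^k$ tends to zero~\cite[Theorem~3.1]{adspb}.
The main result~\cite[Theorem~3.2]{adspb} concerns a limit $\hat x\in\Omega$ of feasible poll centers along unsuccessful iterations, called a \emph{refined point}.
If $f$ is Lipschitz near $\hat x$, then the Clarke--Jahn derivative satisfies $f^\circ(\hat x;\hat v)\ge0$ for each $\hat v$ that is hypertangent to $\Omega$ at $\hat x$ and \emph{refining}, i.e., a limit of poll directions along those iterations.

This result has three limitations.
It does not say that the incumbents converge.
It covers only some directions, and even full Clarke stationarity is weaker than local optimality.
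Finally, it is void when the hypertangent cone is empty, as it is everywhere on a circle in $\R^2$.

Earlier work addresses these limitations separately.
The closest result is that of Bouchet, Audet and Bourdin~\cite{covering}, whose \emph{covering step}, derived from the revealing step of~\cite{revealing,counter}, makes every refined point a local minimizer.
It samples a ball whose radius stays away from zero, it does not ensure that the refined point is unique, and it requires the feasible set to lie in the closure of its interior.
Greenstein and Hallak~\cite{gh1,gh2} use random exploration to obtain directional stationarity of the accumulation points over convex sets.
For relaxable constraints, the exact penalty method of~\cite{fllr} reaches Clarke--KKT points under a constraint qualification and a density condition on the directions.
The MADS-PIP algorithm~\cite{pip} accepts equalities, but its stationarity result is for inequalities.
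Convergence of the whole sequence is classical for descent methods on analytic or definable problems~\cite{ama,abs}.
Those proofs rely on a sufficient decrease inequality, which ADS does not enforce.
With simple decrease, a direct search may have infinitely many accumulation points~\cite{tight}, and uniqueness of the refined point appears as a hypothesis in~\cite{counter}.

\subsection{Contributions}

This work introduces \adssb, a variant of \adspb with a \emph{Staged Barrier}, and removes the three limitations together.
The main result is Theorem~\ref{th:main}.
For semialgebraic problems, and more generally under Assumption~\ref{asm:tame}, it states that almost surely
\[
\sum_k\Delta^k<\infty,\qquad \sum_k\|x^{k+1}-x^k\|<\infty,
\]
and that the incumbents $x^k$ converge to a local minimizer of~\eqref{eq:pb} or to an infeasible local minimizer of the constraint violation.
The feasible set may be a curve, a cusp or a complementarity set, and the functions may be discontinuous.
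The method is purely local, since all of its trial points converge to the same limit.

Two other results are obtained along the way.
Theorem~\ref{th:length} shows that, without relaxable constraints, the unmodified algorithm of~\cite{adspb} with random polls and no search has finite length on every bounded definable problem.
Theorem~\ref{th:clarke} needs no definability and allows any poll directions and any additional search.
It establishes $f^\circ(\hat x;\hat v)\ge0$ on the entire Clarke tangent cone, even when that cone has an empty interior.

These gains have a price.
The main theorem assumes definability and prescribes the search and the poll, which~\cite{adspb} does not.
Moreover, when $J\neq\emptyset$, the threshold rule is changed and only one poll center is kept.
Some change is needed, because Section~\ref{sec:toy} shows that the result on the constraint violation in~\cite[Theorem~3.3]{adspb} does not hold as stated.
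When $J=\emptyset$, \adssb is an instance of \adspb.

\subsection{Outline}

Section~\ref{sec:PB} reviews the PB and gives the counterexample.
Section~\ref{sec:algo} describes \adssb, and Section~\ref{sec:conv} contains its analysis.
Section~\ref{sec:disc} discusses what remains open.

\section{The progressive barrier approach}\label{sec:PB}

\subsection{Constraint violation function and barrier threshold}

Infeasibility is measured on $X$ by
\[
h(x)=\sum_{j\in J}\max(0,c_j(x))^2 .
\]
Points outside $X$ are discarded without evaluation.
Throughout, $B_s(x)$ is the open Euclidean ball of radius $s$ centered at $x$.

At iteration $k$, \adspb polls around the best feasible visited point, and around the non-dominated visited point of least objective value among those with $0<h\le h^k_{\max}$.
The poll is confined to the \emph{punctured space}
\begin{equation}\label{eq:esh}
\esh=\{x\in\R^n:\|x-y\|\ge\delta^k\text{ for all }y\in\Vs^k\},\qquad
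\delta^k=\min\{\Delta^k,(\Delta^k)^2/\Delta^0\},
\end{equation}
where $\Vs^k$ contains $x^0$ and the earlier successful points.
Let $\tau\in(0,1)$.
An iteration that finds a point of $\esh$ dominating an incumbent divides the frame size by $\tau$.
An iteration without a dominating point is \emph{improving} if some infeasible visited point of $\esh$ has a smaller violation than the infeasible incumbent.
One such point then joins $\Vs^{k+1}$, the frame size is kept, and the threshold drops to the largest visited value of $h$ below $h^k_{\max}$.
The remaining iterations multiply the frame size by $\tau$.
After a non-improving iteration, the threshold is set to the violation of the infeasible incumbent.

\subsection{A motivational toy example}\label{sec:toy}

Theorem~3.3 of~\cite{adspb} asserts that $h^\circ(\hat x;\hat v)\ge0$ at a refined point of the infeasible poll centers, for the refining directions hypertangent to $X$.
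Consider
\[
\min_{x\in[-3,0]}\ -x\quad\text{s.t.}\quad x+2\le0,
\]
with $x^0=0$, $\Delta^0=\delta^0=1$ and poll directions $\pm1$.
Let $x^k$ be the infeasible incumbent, and let the search of iteration $k$ evaluate the single point $x^k-2^{-k-2}$.

No infeasible point dominates another one, because $f$ is decreasing and $h$ is increasing on $(-2,0]$.
Hence $\Delta^k\le1$ as long as no feasible point is visited.
An improving iteration moves the threshold by one visited value, so the search point ensures that $x^k-2^{-k-2}\le x^{k+1}\le x^k$.
By induction, $x^k\ge-1/2$, all trial points are at least $-3/2$, and none is feasible.
Since $\Delta^k\to0$ by~\cite[Theorem~3.1]{adspb}, infinitely many iterations are unsuccessful.
Thus $\hat x=\lim x^k\in[-1/2,0]$ is a refined point, and $-1$ is a refining hypertangent direction.
However, $h^\circ(\hat x;-1)=-2(\hat x+2)<0$.

The proof in~\cite{adspb} replaces a discarded poll point by a nearby successful point, and the violation of that point may be smaller than that of the poll center.
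The theorem on feasible poll centers is not affected.

\section{Adaptive direct search with a staged barrier}\label{sec:algo}

The iterations of \adssb are grouped into \emph{blocks} of eight, the blocks into \emph{rounds}, and the rounds into \emph{stages} $\ell=1,2,\dots$
Given $\lambda\in(0,1)$, stage $\ell$ uses a search radius, a progress tolerance, a barrier threshold and a sample size, respectively
\begin{equation}\label{eq:param}
r_\ell=\lambda^{\ell^2},\qquad \sigma_\ell=\lambda^{\ell^3},\qquad
\eta_\ell=\lambda^{\ell^4},\qquad N_\ell=\lceil\lambda^{-\ell^5}\rceil .
\end{equation}
It is assumed that $|f|<1$ on $X$.
This is achieved by replacing $f$ with $f/(1+|f|)$, which affects none of the assumptions or conclusions below.
During stage $\ell$, the points of $X$ are compared through the \emph{barrier function}
\[
\phi_\ell(x)=
\begin{cases}
f(x)&\text{if }h(x)\le\eta_\ell,\\
2+h(x)&\text{otherwise.}
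\end{cases}
\]
Points with $h\le\eta_\ell$ are called \emph{admissible}.
They are preferred to all others, and there is a single incumbent $x^k$, feasible or not.
Minimizing over a shrinking relaxation of $\Omega$ goes back at least to the flexible tolerance method~\cite{flexible}.

\subsection{The search step with a vanishing radius}

A round of stage $\ell$ consists of $N_\ell$ blocks.
Its \emph{anchor} $a$ is the incumbent at its start, and its radius $\rho$ is drawn uniformly in $[r_\ell,2r_\ell]$.
At the first iteration of each block, one point drawn uniformly in $B_\rho(a)$ is placed in the search set.
All draws use fresh randomness.
This is the revealing step of~\cite{revealing}, except that the center is frozen during a round and the radius is random and tends to zero.

\subsection{The poll step and the parameters update}

Within a stage, each iteration is an ADS iteration applied to $\phi_\ell$, with the punctured space~\eqref{eq:esh}.
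Every decrease of $\phi_\ell$ is accepted.
The tolerance $\sigma_\ell$ serves only to decide when the stage ends.
Ties are resolved in favor of the current incumbent, and the \emph{best feasible point} is the oldest feasible visited point of least objective value.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}\small
\textbf{Algorithm 1.} Adaptive Direct Search with a Staged Barrier (\adssb)

\medskip
\textbf{Step 0. Initialization.}
Choose $x^0\in X$, $\Delta^0>0$ and $\tau,\lambda\in(0,1)$.
Set $\Vs^0=\{x^0\}$, $k=0$, $\ell=1$, and start a round.

\medskip
\textbf{Step 1. Search step.}
Evaluate a finite search set, which includes the random point if a block is starting.
Let $p^k$ minimize $\phi_\ell$ over $x^k$ and the search points.
If $p^k\ne x^k$ and $p^k\in\esh$, set $x^{k+1}=p^k$, declare the iteration \emph{dominating} and go to Step~3.

\medskip
\textbf{Step 2. Poll step.}
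Choose a positive spanning set $\mathbb D^k$ of unit vectors.
Evaluate, opportunistically or not, the points $p^k+\Delta^kv\in X\cap\esh$ with $v\in\mathbb D^k$.
If one of them is better than $p^k$, let $x^{k+1}$ be the best one and declare the iteration \emph{dominating}.
Otherwise set $x^{k+1}=p^k$.

\medskip
\textbf{Step 3. Frame update.}
If the iteration is dominating, set $\Delta^{k+1}=\Delta^k/\tau$ and $\Vs^{k+1}=\Vs^k\cup\{x^{k+1}\}$.
Otherwise set $\Delta^{k+1}=\tau\Delta^k$ and $\Vs^{k+1}=\Vs^k$.

\medskip
\textbf{Step 4. Barrier update} (only at the end of a round, with anchor $a$).
If $\phi_\ell(x^{k+1})>\phi_\ell(a)-\sigma_\ell$, the stage ends:
reset $x^{k+1}$ to a minimizer of $\phi_{\ell+1}$ over the first incumbent of the stage, the points visited during the stage and the best feasible point, if any, and increase $\ell$ by one.
In both cases, start a new round.

\medskip
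\textbf{Step 5.} Increase $k$ by one and go to Step~1.
\end{minipage}}
\end{center}

The first incumbent of stage $\ell$ is denoted by $b_\ell$, and its last anchor by $a_\ell$.
The point reached just before the reset counts as an incumbent of the stage.
By Step~4,
\begin{equation}\label{eq:stage}
\phi_\ell(a_\ell)-\sigma_\ell<\phi_\ell(x)\le\phi_\ell(b_\ell)
\qquad\text{for every incumbent $x$ of stage $\ell$.}
\end{equation}

\begin{definition}\label{def:standard}
The poll is \emph{random} if $\mathbb D^k=O^k\mathbb D$, where $\mathbb D$ is a fixed finite positive spanning set of unit vectors and each $O^k$ is a uniformly distributed orthogonal matrix, independent of the past.
The \emph{standard instance} of \adssb has a random poll and no search point other than the random one.
\end{definition}

With the coordinate directions and their opposites as $\mathbb D$, an iteration of the standard instance costs at most $2n+1$ evaluations.

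\section{Convergence analysis}\label{sec:conv}

The analysis treats the frame size first, then stationarity, and finally convergence to a local minimizer.
It uses sets and functions \emph{definable} in an o-minimal structure on the real field, through the following facts~\cite{vdm}.
\begin{itemize}
\item[(O1)] Sets described by first-order formulas from definable sets are definable.
A definable subset of $\R$ is a finite union of points and intervals, whose number is bounded over any definable family.
\item[(O2)] The domain of a definable function is a finite union of connected definable $C^1$ manifolds, on each of which the function is $C^1$.
\item[(O3)] A definable family of nonempty sets has a definable selection.
\item[(O4)] If the structure is \emph{polynomially bounded}, a positive definable function of $s\in(0,1)$ is asymptotic to $cs^\theta$ as $s\searrow0$, for some $c>0$ and $\theta\in\R$~\cite{miller}.
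\end{itemize}
The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures.

\subsection{Summability of the frame size parameter}

The first lemma bounds the volume between two level sets.
The integrability of $1/m$ in its proof follows the argument of Kurdyka~\cite{kurdyka}.

\begin{lemma}\label{lem:slab}
Let $g$ be a bounded definable function on a bounded set $X$.
There exist a finite set $P\subset\R$ and a continuous, strictly increasing function $\Psi:\R\to\R$ such that, for all $t_1\le t_2$ and every ball $B$ of radius $R$,
\begin{equation}\label{eq:slab}
\vol\{y\in X\cap B: g(y)\in[t_1,t_2]\setminus P\}\ \le\ R^{n-1}\bigl(\Psi(t_2)-\Psi(t_1)\bigr).
\end{equation}
If the structure is polynomially bounded, $\Psi$ is H\"older continuous on bounded sets.
\end{lemma}

\begin{proof}
By (O2), $g$ is $C^1$ on an open definable set $U\subseteq X$ with $\vol(X\setminus U)=0$.
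The set $\{y\in U:\nabla g(y)=0\}$ is a finite union of connected $C^1$ manifolds, and $g$ is constant on each.
Its image $P$ is therefore finite.
For $t\in T:=g(U)\setminus P$, let
\[
m(t)=\inf\{\|\nabla g(y)\|:y\in U,\ g(y)=t\}.
\]
By (O3), select $\gamma_\mu(t)\in U$, definably in $\mu>0$ and $t\in T$, with $g(\gamma_\mu(t))=t$ and $\|\nabla g(\gamma_\mu(t))\|\le m(t)+\mu$.
By (O1) and (O2), $T$ splits into finitely many points and at most $M$ intervals on which $\gamma_\mu$ is $C^1$ with monotone coordinates, where $M$ does not depend on $\mu$.
Differentiating $g(\gamma_\mu(t))=t$ gives $1\le(m(t)+\mu)\|\gamma_\mu'(t)\|$, so that
\[
\int_T\frac{dt}{m(t)+\mu}\ \le\ \int_T\|\gamma'_\mu(t)\|\,dt\ \le\ Mn\diam X .
\]
By monotone convergence, $1/m$ is integrable on $T$.

The sets $U_i=\{y\in U:|\partial_ig(y)|\ge\|\nabla g(y)\|/\sqrt n>0\}$, $1\le i\le n$, cover $U\setminus g^{-1}(P)$.
By (O1), a line parallel to the $i$-th axis meets $U_i$ in at most $M'$ points and intervals, for some constant $M'$.
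The function $g$ is strictly monotone on each interval.
By a change of variable, the part of the interval where $g\in[t_1,t_2]\setminus P$ has length at most $\sqrt n\int_{T\cap[t_1,t_2]}dt/m(t)$.
Fubini's theorem gives~\eqref{eq:slab} with
\[
\Psi(t)=t+2^{n-1}n^{3/2}M'\int_{T\cap(-\infty,t]}\frac{ds}{m(s)} .
\]
Finally, $T$ is bounded, and the definable function $1/m$ is bounded outside any neighborhood of finitely many points $t_0$.
Under (O4), it is $O(|t-t_0|^{-\theta})$ near each of them, with $\theta<1$ by integrability.
Hence $\Psi$ is H\"older continuous on bounded sets.
\end{proof}

Apply the lemma to $f$ and to $2+h$, add the two functions $\Psi$, and take the union of the two sets $P$.
Then~\eqref{eq:slab} holds for every $\phi_\ell$, with $\Psi$ and $P$ independent of $\ell$.

The next lemma replaces the sufficient decrease condition.
A single poll may succeed with a negligible decrease, because a level set may follow the poll sphere.
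The sum of two poll steps has a density, however, and rarely lands between two close level sets.

\begin{lemma}\label{lem:block}
Let $n\ge2$, let $f$ and $h$ be bounded definable functions on the bounded set $X$, and let the poll be random.
Suppose that the search is empty except at the first iteration of each block.
Number the blocks $i=0,1,\dots$ from the start of a given stage.
Let $D_i$ be the frame size at the start of block $i$, and let $G_i\ge0$ be the decrease of $\Psi\circ\phi_\ell$ at the incumbent during that block, where $\ell$ is its stage and any reset is excluded.
There is a constant $C$, independent of the given stage, such that for all $\Gamma>0$ and $i_0\ge0$,
\begin{equation}\label{eq:block}
\E\sum_{i\ge i_0}D_i\,\ind\{G_0+\dots+G_{i-1}\le\Gamma\}\ \le\ C\,(\tau^{i_0}+\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
A dominating iteration finds a point of $X$ at distance at least $\delta^k$ from $x^0$.
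Hence all frame sizes are at most $\bar\Delta:=\tau^{-1}\max\{\Delta^0,\diam X\}$.
Let $\epsilon>0$ be such that $\epsilon\bar\Delta$ is smaller than the distance between any two elements of $\Psi(P)$.

Consider block $i$, and condition on the past up to the end of its first iteration.
Let $x$ be the incumbent at that time, and define
\[
W=\bigl\{y\in X:\ \phi_\ell(y)\notin P,\ \ 0\le\Psi(\phi_\ell(x))-\Psi(\phi_\ell(y))\le\epsilon D_i\bigr\}.
\]
An incumbent reached from $x$ by at least two poll steps of the block has the form $x+D_i\xi$, where
\[
\xi=\sum_{k\in A}\tau^{l_k}O^kv_k .
\]
Here $A$ contains at least two of the seven remaining iterations, the $l_k$ are integers with $|l_k|\le8$, and $v_k\in\mathbb D$.
There are finitely many choices of $(A,l,v)$.
For each fixed choice, $\|\xi\|<R:=8\tau^{-8}$ and the law of $\xi$ is independent of the past.
This law is absolutely continuous.
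Indeed, for $n\ge2$, the sum of two independent vectors uniformly distributed on spheres is rotation invariant and its norm has a density.

By~\eqref{eq:slab}, the set $\{\xi\in B_R(0):x+D_i\xi\in W\}$ has volume at most $R^{n-1}\epsilon$.
Since only finitely many laws are involved, $\epsilon$ can be fixed, independently of $i$, $\ell$ and the past, so that some $x+D_i\xi$ lies in $W$ with probability at most $\tau^8(\tau-\tau^2)$.

Suppose that $G_i\le\epsilon D_i$ and that at least three of the seven polls succeed.
The new incumbents have distinct values, of which at most one belongs to $P$.
The second or the third of them therefore lies in $W$.
If instead at most two of the seven polls succeed, then $D_{i+1}\le\tau^{-3}\tau^5D_i=\tau^2D_i$.
Since $D_{i+1}\le\tau^{-8}D_i$ in all cases,
\[
\E\bigl[D_{i+1}\ind\{G_i\le\epsilon D_i\}\bigm|\text{past before block }i\bigr]\le\tau D_i,
\qquad
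D_{i+1}\ind\{G_i>\epsilon D_i\}\le\frac{G_i}{\tau^8\epsilon}.
\]
Let $\chi_i$ be the indicator in~\eqref{eq:block}, and let $u_i=\E[D_i\chi_i]$.
The value of $\chi_i$ is known before block $i$, and $\chi_{i+1}\le\chi_i$.
Hence
\[
u_{i+1}\le\tau u_i+\frac{\E[G_i\chi_{i+1}]}{\tau^8\epsilon},\qquad\text{with}\qquad\sum_iG_i\chi_{i+1}\le\Gamma .
\]
Summing this recursion gives $\sum_{i\ge i_0}u_i\le(\tau^{i_0}\bar\Delta+\tau^{-8}\Gamma/\epsilon)/(1-\tau)$.
\end{proof}

A first consequence concerns the unmodified algorithm, with all constraints placed in $X$.

\begin{theorem}\label{th:length}
Let $n\ge2$ and $J=\emptyset$, let $X$ be bounded, and let $f:X\to\R$ be definable in an arbitrary o-minimal structure.
Then \adspb with a random poll and no search satisfies $\E\sum_k\Delta^k<\infty$.
In particular, its incumbents almost surely have finite length and converge.
\end{theorem}

\begin{proof}
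The iterations are those of Lemma~\ref{lem:block}, with $\phi_\ell=f$ and no reset.
Take $i_0=0$ and $\Gamma=\Psi(1)-\Psi(-1)$, so that all the indicators equal one.
The frame sizes of block $i$ sum to at most $8\tau^{-8}D_i$, and $\|x^{k+1}-x^k\|\le\Delta^k$.
\end{proof}

This theorem does not claim that the limit is stationary.
Random polls alone may converge prematurely~\cite{hz}, and the role of the search is to prevent this.

\subsection{Stationarity along all tangent directions}

This subsection does not use definability, and allows any poll directions and any additional search points.

\begin{assumption}\label{asm:holder}
The set $X$ is compact, and $f$ and $h$ are bounded and lower semicontinuous on $X$.
There is $q\ge1$ such that, for all sufficiently small $s>0$:
\begin{itemize}
\item[(a)] for every $z\in X$, the set
$Q_s(z):=\{y\in X\cap B_s(z):f(y)\le f(z)+s,\ h(y)\le h(z)+s\}$
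contains a ball of radius $s^q$;
\item[(b)] every $x\in X$ with $h(x)\le s^q$ is within distance $s$ of some $z\in\Omega$ with $f(z)\le f(x)+s$.
\end{itemize}
\end{assumption}

This holds, for instance, for H\"older functions on a box when $h$ satisfies a H\"older error bound.
The exponent $q$ is not known to the algorithm.
The proofs use two auxiliary sequences, $\kappa_\ell=\lambda^{\ell^{5/2}}$ and $\varepsilon_\ell=\lambda^{\ell^{7/2}}$.
In the list
\begin{equation}\label{eq:scales}
r_\ell,\quad\kappa_\ell,\quad\sigma_\ell,\quad\varepsilon_\ell,\quad\eta_\ell,\quad1/N_\ell,
\end{equation}
each sequence is eventually smaller than any fixed multiple of any fixed power of the preceding one, even after a bounded shift of the index.
This property is used repeatedly.

\begin{lemma}\label{lem:sample}
Let Assumption~\ref{asm:holder} hold.
Every stage ends, and almost surely the following holds for all large $\ell$.
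In each round of stage $\ell$, for every $z\in X$ with $\|z-a\|\le\rho-\eta_{\ell+1}$, some search point belongs to $Q_{\eta_{\ell+1}}(z)$.
\end{lemma}

\begin{proof}
Each round but the last decreases $\phi_\ell$ by at least $\sigma_\ell$, so stage $\ell$ has at most $1+(3+\sup h)/\sigma_\ell$ rounds.
Let $\zeta=\eta_{\ell+1}^q/(2\sqrt n)$.
By (a), each of the sets $Q_{\eta_{\ell+1}}(z)\subseteq B_\rho(a)$ contains a cell of the lattice $\zeta\mathbb Z^n$.
Since $\rho\le2$, the ball $B_\rho(a)$ contains at most $(4/\zeta)^n$ cells, and a random point falls in a given one with probability at least $(\zeta/4)^n$.
A round therefore misses some cell with probability at most $(4/\zeta)^n\exp(-N_\ell(\zeta/4)^n)$.
By~\eqref{eq:scales}, this bound is summable over all rounds of all stages, and the Borel--Cantelli lemma applies.
\end{proof}

Two cases are distinguished.
In the \emph{feasible case}, $a_\ell$ is admissible for infinitely many $\ell$, and $(g,Y):=(f,\Omega)$.
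In the \emph{infeasible case}, $a_\ell$ is admissible for finitely many $\ell$, and $(g,Y):=(2+h,X)$.
In both, $Y$ is compact and $g$ is lower semicontinuous.

\begin{lemma}\label{lem:cases}
Let Assumption~\ref{asm:holder} hold.
Almost surely, $g(a_\ell)$ converges to a limit $g^*$, and the following holds for all large $\ell$.
\begin{itemize}
\item[(i)] Every incumbent $x$ of stage $\ell$ satisfies $\phi_\ell(x)=g(x)$, and is within distance $\varepsilon_\ell$ of some $z\in Y$ with $g(z)\le g(x)+\varepsilon_\ell$.
\item[(ii)] If $z\in Y$ and $\|z-a\|\le\rho-\eta_{\ell+1}$ for a round of stage $\ell$, then that round ends with an incumbent $x$ such that $g(x)\le g(z)+\varepsilon_\ell$.
\item[(iii)] $g(b_{\ell+1})\le g(a_\ell)+2\varepsilon_\ell$ and $g(a_\ell)\ge g^*-3\varepsilon_\ell$.
\item[(iv)] There is $z_\ell\in Y$ with $\|z_\ell-a_\ell\|\le\varepsilon_\ell$ and $|g(z_\ell)-g(a_\ell)|\le2\sigma_\ell$, such that
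\[
g(z)\ge g(z_\ell)-2\sigma_\ell\qquad\text{for all }z\in Y\cap B_{r_\ell/2}(z_\ell).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In the feasible case, let $\ell$ be large and such that $a_\ell$ is admissible.
Since $\eta_\ell\le\varepsilon_\ell^q$, condition (b) gives $z\in\Omega$ within distance $\varepsilon_\ell$ of $a_\ell$, with $f(z)\le f(a_\ell)+\varepsilon_\ell$.
By Lemma~\ref{lem:sample}, the last round visits a point $y$ with $h(y)\le\eta_{\ell+1}$ and $f(y)\le f(a_\ell)+2\varepsilon_\ell$.
Hence $b_{\ell+1}$ is admissible for stage $\ell+1$, and $f(b_{\ell+1})\le f(a_\ell)+2\varepsilon_\ell$.
All the incumbents of stage $\ell+1$ are then admissible, and by induction so are those of the later stages.
Now (i) follows from (b), and (ii) from Lemma~\ref{lem:sample}.

In the infeasible case, $\phi_\ell(a_\ell)-\sigma_\ell>1$ for large $\ell$, so no incumbent of the stage is admissible, by~\eqref{eq:stage}.
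Thus (i) holds with $z=x$, and (ii) follows from Lemma~\ref{lem:sample}.
Moreover, $g(b_{\ell+1})\le g(a_\ell)$, because $a_\ell$ is a candidate in Step~4.

In both cases, $g(a_{\ell+1})\le g(b_{\ell+1})\le g(a_\ell)+2\varepsilon_\ell$.
The bounded sequence $g(a_\ell)$ therefore converges, and $g^*\le g(a_\ell)+2\sum_{i\ge\ell}\varepsilon_i\le g(a_\ell)+3\varepsilon_\ell$ for large $\ell$.
This proves (iii).

Let $z_\ell$ be the point associated with $a_\ell$ by (i).
For $z\in Y\cap B_{r_\ell/2}(z_\ell)$, applying (ii) to the last round and using~\eqref{eq:stage} gives
\[
g(z)>g(a_\ell)-\sigma_\ell-\varepsilon_\ell\ge g(z_\ell)-\sigma_\ell-2\varepsilon_\ell .
\]
This holds in particular for $z=z_\ell$, and (iv) follows.
\end{proof}

A vector $\hat v$ belongs to the \emph{Clarke tangent cone} $T^{\mathrm{Cl}}_Y(\hat x)$ if, for all sequences $z_i\to\hat x$ in $Y$ and $t_i\searrow0$, there are $v_i\to\hat v$ with $z_i+t_iv_i\in Y$.
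This cone contains the hypertangent cone.
For $\hat v\in T^{\mathrm{Cl}}_Y(\hat x)$, set
\[
g^\circ(\hat x;\hat v)=\limsup_{\substack{z\to\hat x,\ t\searrow0,\ v\to\hat v\\ z\in Y,\ z+tv\in Y}}\frac{g(z+tv)-g(z)}{t}.
\]
For a Lipschitz function and a hypertangent direction, this is the derivative used in~\cite{adspb}; see~\cite[Proposition~3.9]{mads}.

\begin{theorem}\label{th:clarke}
Let Assumption~\ref{asm:holder} hold.
For any instance of \adssb, almost surely, every accumulation point $\hat x$ of $\{a_\ell\}$ satisfies the following.
In the feasible case, $\hat x\in\Omega$ and $f^\circ(\hat x;\hat v)\ge0$ for all $\hat v\in T^{\mathrm{Cl}}_\Omega(\hat x)$.
In the infeasible case, $h^\circ(\hat x;\hat v)\ge0$ for all $\hat v\in T^{\mathrm{Cl}}_X(\hat x)$.
\end{theorem}

\begin{proof}
Along a subsequence, $z_\ell\to\hat x$, so $\hat x\in Y$.
Let $\hat v\in T^{\mathrm{Cl}}_Y(\hat x)$, and choose $v_\ell\to\hat v$ with $z_\ell+\kappa_\ell v_\ell\in Y$.
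By Lemma~\ref{lem:cases}(iv), the corresponding difference quotients of $g$ are eventually at least $-2\sigma_\ell/\kappa_\ell$, which tends to zero.
\end{proof}

\subsection{Convergence to a local minimizer}

\begin{assumption}\label{asm:tame}
The set $X$ is compact.
The functions $f$ and $h$ are bounded, lower semicontinuous and definable in a polynomially bounded o-minimal structure.
For all $z\in X$ and $s>0$, the set $Q_s(z)$ has a nonempty interior.
\end{assumption}

The last condition excludes values that are attained only on negligible sets and cannot be approached by sampling.
It is automatic when $f$ and $h$ are continuous and $X$ is the closure of its interior.
In particular, the assumption holds for \emph{every} problem with continuous semialgebraic functions on a box, whatever the geometry of $\Omega$.
The next lemma collects inequalities of \L ojasiewicz type.

\begin{lemma}\label{lem:loja}
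Assumption~\ref{asm:tame} implies Assumption~\ref{asm:holder}.
Moreover, let $(g,Y)$ be $(f,\Omega)$ or $(2+h,X)$.
The set $V$ of values of $g$ at its local minimizers on $Y$ is finite.
For $t\in V$, let $Z_t$ be the closure of $\{z\in Y:g(z)<t\}$.
There is $q\ge1$ such that, for all small $s>0$, all $z\in Y$ and all $t\in V$:
\begin{itemize}
\item[(c)] if $g\ge g(z)-s^q$ on $Y\cap B_s(z)$, then $\dist(g(z),V)\le s$;
\item[(d)] if $g(z)\le t+s^q$, then $z$ is within distance $s$ of some $z'\in Y$ with $g(z')\le t$;
\item[(e)] if $z\in Z_t$, then $g(z')\le t-s^q$ for some $z'\in Y\cap B_s(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Each element of $V$ is the infimum of $g$ over the intersection of $Y$ with a ball of rational center and radius.
Hence $V$ is countable.
It is also definable, so it is finite.

It suffices to prove each of (a)--(e) for a fixed $s\in(0,1)$, with $s^q$ replaced by some $\omega>0$.
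Indeed, each statement remains true when $\omega$ decreases, and the supremum of the valid $\omega\le1$ is a positive definable function of $s$, to which (O4) applies.

For (a), cover the bounded set $\{(z,f(z),h(z)):z\in X\}$ by finitely many balls of radius $s/2$ centered at points $(z_i,f(z_i),h(z_i))$.
Every $Q_s(z)$ contains one of the sets $Q_{s/2}(z_i)$, and each of these contains a ball.

If (b) failed for every $\omega$, there would be counterexamples $x_i\to z$ with $h(x_i)\to0$.
By lower semicontinuity, $z\in\Omega$ and $f(z)\le\liminf f(x_i)$, which is a contradiction.
The same argument proves (d).

If (c) failed for every $\omega$, there would be counterexamples $z_i\to z$ with $g(z_i)\to t'\notin V$.
In the limit, $g\ge t'$ on $Y\cap B_s(z)$ and $g(z)\le t'$.
Then $z$ is a local minimizer with value $t'$, which is a contradiction.

For (e), cover the compact set $Z_t$ by finitely many balls $B_s(z_i)$ with $z_i\in Y$ and $g(z_i)<t$.
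\end{proof}

The main result can now be established.

\begin{theorem}\label{th:main}
Let $n\ge2$ and let Assumption~\ref{asm:tame} hold.
From any $x^0\in X$, the standard instance of \adssb almost surely satisfies
\[
\sum_{k}\Delta^k<\infty\qquad\text{and}\qquad\sum_k\|x^{k+1}-x^k\|<\infty .
\]
The incumbents and all the trial points converge to a point $\hat x$, and one of the following holds:
\begin{itemize}
\item $\hat x$ is a local minimizer of $f$ on $\Omega$, $f(x^k)\to f(\hat x)$, and $f(\hat x)\le f(y)$ for every feasible visited point $y$;
\item $\hat x$ is a local minimizer of $h$ on $X$, $h(\hat x)>0$, and no feasible point is ever visited.
\end{itemize}
\end{theorem}

\begin{proof}
All the statements below hold almost surely for all large $\ell$.
The notation is that of Lemma~\ref{lem:cases}.

\smallskip
\emph{Step 1: the values are trapped near $g^*$.}
By Lemma~\ref{lem:cases}(iv), property (c) applies to $z_\ell$ with $s=\kappa_\ell$, and gives $\dist(g(z_\ell),V)\le\kappa_\ell$.
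Since $g(z_\ell)\to g^*$ and $V$ is finite, $g^*\in V$ and $g(a_\ell)\le g^*+\kappa_\ell+2\sigma_\ell$.
Together with~\eqref{eq:stage} and Lemma~\ref{lem:cases}(iii), this yields
\begin{equation}\label{eq:window}
g^*-2\sigma_\ell\le g(x)\le g^*+2\kappa_{\ell-1}
\qquad\text{for every incumbent $x$ of stage $\ell$.}
\end{equation}

\emph{Step 2: a stage has at most two rounds.}
Apply Lemma~\ref{lem:cases}(i) to $b_\ell$, and then (d) with $s=r_\ell/2$, which is allowed by~\eqref{eq:window}.
This gives $z\in Y$ with $g(z)\le g^*$ and $\|z-b_\ell\|\le r_\ell/2+\varepsilon_\ell$.
By Lemma~\ref{lem:cases}(ii), the first round ends with a value at most $g^*+\varepsilon_\ell$.
A third round would force $g(a_\ell)\le g^*+\varepsilon_\ell-\sigma_\ell$, contradicting Lemma~\ref{lem:cases}(iii).

In the infeasible case, this also shows that $g^*>2$.
Otherwise $h(z)=0$, and the first round would visit an admissible point by Lemma~\ref{lem:sample}.

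\smallskip
\emph{Step 3: the poll travels very little.}
Let $\Sigma_\ell$ be the sum of the frame sizes over stage $\ell$.
Let $\mathcal A_\ell$ be the event that the decreases $G_i$ over the blocks of stages $\ell-1$ and $\ell$ sum to at most $r_{\ell+2}$.
Apply Lemma~\ref{lem:block} from the start of stage $\ell-1$, with $\Gamma=r_{\ell+2}$ and $i_0=N_{\ell-1}$.
The blocks of stage $\ell$ have indices at least $i_0$, so Markov's inequality gives
\[
\Pr\bigl(\mathcal A_\ell\cap\{\Sigma_\ell>r_{\ell+1}\}\bigr)\ \le\ 8\tau^{-8}C\,\frac{\tau^{N_{\ell-1}}+r_{\ell+2}}{r_{\ell+1}} .
\]
The right-hand side is summable, because $r_{\ell+2}/r_{\ell+1}=\lambda^{2\ell+3}$.
Furthermore, $\mathcal A_\ell$ occurs for all large $\ell$, by~\eqref{eq:window}, the H\"older continuity of $\Psi$ and~\eqref{eq:scales}.
The Borel--Cantelli lemma therefore gives $\Sigma_\ell\le r_{\ell+1}$.
In particular, $\sum_k\Delta^k<\infty$.

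Every trial point of a round is obtained from its anchor, or from one of its search points, by poll steps of total length at most $\Sigma_\ell$.
With Step~2, it follows that each trial point $y$ of a round of stage $\ell$ satisfies
\begin{equation}\label{eq:local}
\|y-a\|\le\rho+r_{\ell+1}\qquad\text{and}\qquad\|y-b_\ell\|\le6r_\ell .
\end{equation}

\emph{Step 4: the incumbents have finite length.}
Let $w_\ell$ be the best feasible point at the start of stage $\ell$, if there is one.
By Step~4 of the algorithm, either $b_{\ell+1}$ is $b_\ell$ or a point visited in stage $\ell$, or else $b_{\ell+1}=w_{\ell+1}=w_\ell$.
The second situation is called a \emph{return}.

If no feasible point is ever visited, then $\|b_{\ell+1}-b_\ell\|\le6r_\ell$.
Otherwise, let $\Lambda_\ell=\|b_\ell-w_\ell\|$.
At a return, $\|b_{\ell+1}-b_\ell\|=\Lambda_\ell$ and $\Lambda_{\ell+1}=0$.
Without a return, $\|b_{\ell+1}-b_\ell\|\le6r_\ell$ and $\Lambda_{\ell+1}\le\Lambda_\ell+12r_\ell$, because $w_{\ell+1}$ is $w_\ell$ or a point visited in stage $\ell$.
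Hence
\[
\|b_{\ell+1}-b_\ell\|+\Lambda_{\ell+1}\le\Lambda_\ell+18r_\ell .
\]
In all cases, $\sum_\ell\|b_{\ell+1}-b_\ell\|<\infty$.
Thus $b_\ell$ converges to some $\hat x$, and by~\eqref{eq:local} so do the incumbents and the trial points.

During stage $\ell$, the poll moves the incumbent by at most $r_{\ell+1}$ in total, and the reset moves it by at most $6r_\ell+\|b_{\ell+1}-b_\ell\|$.
Each move due to the search has length at most $12r_\ell$.
Given $(a,\rho)$, the search points of a round are independent and identically distributed, and the $i$-th one can be accepted only if it is strictly better than the previous ones.
This has probability at most $1/i$.
The expected number of such moves in the first two rounds is therefore at most $2(1+\ln N_\ell)$.
Since $\sum_\ell r_\ell(1+\ln N_\ell)<\infty$, the total length is almost surely finite.

Finally, observe that
\begin{equation}\label{eq:cut}
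\|\hat x-b_\ell\|\le\sum_{i\ge\ell}6r_i\le7r_\ell\qquad\text{for infinitely many }\ell .
\end{equation}
This is clear if there are finitely many returns.
Otherwise $b_\ell=w_\ell$ for infinitely many $\ell$.
For such an index, induction shows that both $b_m$ and $w_m$ are within distance $\sum_{i=\ell}^{m-1}6r_i$ of $b_\ell$, for all $m\ge\ell$.

\smallskip
\emph{Step 5: the limit is a local minimizer.}
By Lemma~\ref{lem:cases}(i), \eqref{eq:window} and lower semicontinuity, $\hat x\in Y$ and $g(\hat x)\le g^*$.
It suffices to prove that $\hat x\notin Z_{g^*}$, for then $g\ge g^*=g(\hat x)$ on a neighborhood of $\hat x$ in $Y$.
Assume that $Z_{g^*}\ne\emptyset$, and let $d$ be the distance to this set.

First, every round of stage $\ell$ satisfies $d(a)\ge\rho-2r_{\ell+1}$.
Otherwise, (e) with $s=r_{\ell+1}$ gives $z'\in Y$ with $\|z'-a\|\le\rho-r_{\ell+1}$ and $g(z')\le g^*-r_{\ell+1}^q$.
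By Lemma~\ref{lem:cases}(ii), the round would end with a value below $g^*-2\sigma_\ell$, contradicting~\eqref{eq:window}.

Second, the radius $\rho$ is drawn after the anchor is known.
For a fixed nonempty set $Z$, the probability that $|\rho-\dist(a,Z)|\le10r_{\ell+1}$ in one of the first two rounds of stage $\ell$ is thus at most $40r_{\ell+1}/r_\ell$, which is summable.
By Lemma~\ref{lem:loja}, $Z_{g^*}$ belongs to a finite deterministic family of sets.
Hence, by the Borel--Cantelli lemma and Step~2, every round of stage $\ell$ satisfies $|\rho-d(a)|>10r_{\ell+1}$.

These two facts give $d(a)>\rho+10r_{\ell+1}$.
By~\eqref{eq:local}, there is an index $m$ such that, for all $i\ge m$,
\begin{equation}\label{eq:margin}
d(y)>9r_{i+1}\qquad\text{if $y=b_i$ or $y$ is visited in stage $i$.}
\end{equation}
For $\ell>m$, the point $b_\ell$ is the first incumbent or a visited point of some stage $i$ with $m\le i<\ell$.
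The only possible exception is the first $\ell>m$ with $b_\ell=w_m$.
Therefore~\eqref{eq:margin} gives $d(b_\ell)>9r_\ell$ for all large $\ell$.
Choosing such an $\ell$ that satisfies~\eqref{eq:cut} yields $d(\hat x)>2r_\ell>0$, as required.

In the feasible case, $f(x^k)\to g^*=f(\hat x)$ by~\eqref{eq:window}.
Moreover, $f(b_\ell)\le f(w_\ell)$ whenever $w_\ell$ exists, so $f(\hat x)\le f(y)$ for every feasible visited point $y$.
In the infeasible case, $h(\hat x)=g^*-2>0$ by Step~2.
No feasible point is visited in that case, since it would make all later incumbents admissible.
\end{proof}

\section{Discussion}\label{sec:disc}

This work shows that adaptive direct search can converge, as a whole sequence and with finite length, to a local minimizer of a problem with relaxable equality and inequality constraints.
Three mechanisms are combined.
Random polls seldom succeed repeatedly without a real decrease, which makes the frame sizes summable.
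The threshold falls slowly compared with the resolution of the search, so thin feasible sets remain visible.
Lastly, the random search radius keeps the incumbents away from the boundary of the set of local minimizers, which allows this radius to vanish.

The results are asymptotic.
The sequences~\eqref{eq:param} are chosen to outpace unknown \L ojasiewicz exponents, and the late stages are very long.
No claim of practical efficiency is made, and no computational results are reported.

Theorem~\ref{th:clarke} allows model-based searches, as well as a second poll around the best feasible point, whose trial points can be counted as search points.
Theorem~\ref{th:main} does not, because such points could move the incumbent back and forth between distinct minimizers.
Future work could identify the searches that preserve finite length, and extend the main theorem to structures that contain the exponential function.

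\end{document}
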